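# THE COST OF PATHWISE OPTIMIZATION WITH SEVERAL PENALTIES

Claude

*Autonomous unpublished manuscript*

We ask how many multiplications by the design matrix and its transpose are needed to solve a penalized least squares problem, to accuracy $\varepsilon$, for all values of $d$ tuning parameters. A grid needs about $\varepsilon^{-d/2}$ fits. We show that with $p$ predictors and any $d\ge3$, the answer has exact order $(\varepsilon^{-2}\log p)^{d/(d+2)}$. For $d=2$ it is $1/\varepsilon$, up to a factor $\log p$. Thus from three parameters on, the whole solution surface costs polynomially less than one pass over the data per grid point. The upper bound covers arbitrary convex penalties, including the fused lasso, and the lower bound holds for a lasso with $d$ weights. Finally, we show that the exponent grows at least linearly in $d$ for all deterministic methods, and for all methods that use only gradients.

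*Key words and phrases.* Regularization path, lasso, fused lasso, oracle complexity, sketching.

**1. Introduction.** Friedman, Hastie, Höfling and Tibshirani (2007) fit penalized regressions over a grid of tuning parameters, starting each fit from the one before. Their examples have one, two and three parameters. For the fused lasso with an identity design, they showed that one parameter is free, since its effect is a soft-thresholding. With a general design that shortcut is lost, and each new parameter multiplies the size of the grid. In this paper we determine how much of the work can be shared among the fits.

Let $X$ be an $n\times p$ matrix whose columns have Euclidean norm at most 1, let $\|y\|\le1$, and let $B=\{\beta:\|\beta\|_1\le1\}$. Any larger $L_1$ bound reduces to this one by rescaling. Given continuous convex penalties $P_1,\dots,P_d:B\to[0,1]$, we minimize over $B$

$$F_\lambda(\beta)=f(\beta)+\sum_{i=1}^d\lambda_iP_i(\beta),\qquad f(\beta)=\tfrac12\|y-X\beta\|^2. \tag{1}$$

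A point of $B$ is an *$\varepsilon$-solution* if its criterion is within $\varepsilon$ of the minimum. An *$\varepsilon$-surface* is a rule that assigns an $\varepsilon$-solution to every $\lambda\in[0,1]^d$, with no further access to $X$.

An algorithm knows $y$ and the penalties. It sees $X$ only through *products* $Xv$ and $X^Tu$, which it may choose adaptively and at random. We count these products and nothing else. Let $Q_d(\varepsilon,p)$ be the least number that yields an $\varepsilon$-surface with probability at least $2/3$, for every $n$, $X$, $y$ and choice of penalties.

Our lower bounds use the *lasso with $d$ weights*. Here the predictors fall into $d$ classes and $P_i$ is the $L_1$ norm of class $i$, as in Boulesteix et al. (2017). Below, $c$ and $C$ are positive absolute constants, and $c_d,C_d,\varepsilon_d$ depend only on $d$.

THEOREM 1. *Let $\varepsilon\le\varepsilon_d$ and $\varepsilon^{-10}\le p\le\exp(\varepsilon^{-1/2})$. For every $d\ge3$,*

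$$c_d\Big(\frac{\log p}{\varepsilon^2}\Big)^{d/(d+2)}\le Q_d(\varepsilon,p)\le C_d\Big(\frac{\log p}{\varepsilon^2}\Big)^{d/(d+2)}. \tag{2}$$

*For $d=2$ we have $c/\varepsilon\le Q_2(\varepsilon,p)\le C(\log p)/\varepsilon$. The lower bounds hold for the lasso with $d$ weights.*

The exponent of $1/\varepsilon$ in (2) stays below 2 for every $d$. The next result identifies two things that any such algorithm must use.

THEOREM 2. *Let $d\ge2$, $\varepsilon\le\varepsilon_d$ and $p\ge\varepsilon^{-d}$. To compute an $\varepsilon$-surface for the lasso with $d$ weights,*

(a) *a deterministic algorithm needs at least $c_d\varepsilon^{-d/2}$ products;*

(b) *a randomized algorithm that sees $X$ only through gradients $\nabla f(v)$ needs at least $c_d\varepsilon^{-d/14}$ of them.*

Work on approximate paths has mostly counted solutions. One parameter requires order $\varepsilon^{-1/2}$ of them [Mairal and Yu (2012), Giesen et al. (2012); see also Ndiaye et al. (2019)]. Blechschmidt, Giesen and Laue (2015) showed that these counts multiply when there are several parameters.

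The number of products has been studied for a single problem. A quadratic can be minimized over $B$ with order $\varepsilon^{-1/3}$ products [Ouyang (2026), Loginov et al. (2026)]. Kornowski and Shamir (2025) and Karmarkar, O'Carroll and Sidford (2026) settle the deterministic complexity of matrix games up to logarithms.

Sketching [Pilanci and Wainwright (2015, 2016)] offers two ways to share work. A sketch with $\varepsilon^{-2}\log p$ rows serves every penalty at once, and a smaller one can precondition each fit on a grid. For $d\ge2$ these give about $\min(\varepsilon^{-d/2},\varepsilon^{-2})$ products, which is the best bound we can extract from earlier results. Table 1 shows the comparison.

TABLE 1. *Exponent of $1/\varepsilon$ in the number of products*

| $d$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Grid size, and deterministic lower bound | 1 | 3/2 | 2 | 3 | 5 |
| Best combination of earlier methods | 1 | 3/2 | 2 | 2 | 2 |
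| Optimal (Theorem 1) | 1 | 6/5 | 4/3 | 3/2 | 5/3 |

**2. The anchored sketch algorithm.** We first treat an arbitrary family $\mathcal H$ of $K$ closed proper convex penalties on $B$. The value $+\infty$ is allowed. Fix a minimizer $\beta_h$ of $f+h$ for each $h$. Since $h$ is convex,

$$(f+h)(\beta)\ge(f+h)(\beta_h)+\tfrac12\|X(\beta-\beta_h)\|^2\qquad(\beta\in B). \tag{3}$$

Let $N(\delta)$ be the number of balls of radius $\delta$ needed to cover the fitted vectors $X\beta_h$. Assume $\varepsilon\le1/2$ and put $\ell=\log(pK/\varepsilon)$.

The idea is to treat exactly a subspace that comes close to every fitted vector, and to sample the rest. Splitting a matrix in this way is familiar from trace estimation [Meyer et al. (2021)]. Building the subspace from computed solutions is the reduced basis idea [Binev et al. (2011)], and working from coarse to fine follows multilevel Monte Carlo [Heinrich (2001)].

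The algorithm keeps a subspace $U\subset\mathbb R^n$ containing $y$, and it knows $X^Tu$ for each vector $u$ of a basis. Let $\Pi$ be the projection onto $U$ and put $\tilde X=(I-\Pi)X$. There are two steps and an outer cycle.

*Sketch step, with precision $\eta\le1$.* Draw a matrix $S$ with $m=\lceil C\ell/\eta^2\rceil$ rows and independent $N(0,1/m)$ entries. Compute $S\tilde X$ with $m$ products. For each $h$, let $\hat\beta_h$ minimize $\hat f+h$ over $B$, where

$$\hat f(\beta)=\tfrac12\|\Pi(y-X\beta)\|^2+\tfrac12\|S\tilde X\beta\|^2. \tag{4}$$

This is a regression on $\dim U+m$ known pseudo-observations, so the fits require no products.

*Anchor step, at scale $w$.* Draw a fresh matrix $S'$ of the same kind with $\lceil C\ell\rceil$ rows, and compute $S'X$. Choose a maximal set of penalties, the *anchors*, whose vectors $S'X\hat\beta_h$ are more than $0.4w$ apart. Add $X\hat\beta_h$ to $U$ for each anchor. This takes two products per anchor.

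*Refinement cycle, to a target $\delta=2^{-J}$.*

1. Start with $U$ equal to the span of $y$.
2. For $j=0,\dots,J-1$, put $w=2^{-j}$. Run a sketch step with $\eta=w/2000$, then an anchor step at scale $w$.
3. Run a last sketch step with $\eta=\varepsilon/(6\delta)$, and return the $\hat\beta_h$.

The sampling error depends on how far the true fits lie from $U$.

LEMMA 1. *Suppose that $\|\tilde X\beta_h\|\le w$ for all $h$. With probability at least $1-\varepsilon/100$, a sketch step gives*

$$(f+h)(\hat\beta_h)-(f+h)(\beta_h)\le2\eta w+4\eta^2\qquad\text{for all }h.$$

The proof is in the Appendix.

PROPOSITION 1. *Let $\sqrt\varepsilon\le\delta=2^{-J}\le1$. With probability at least $2/3$, the algorithm returns $\varepsilon$-solutions for all $h\in\mathcal H$ and uses at most*

$$2\sum_{j<J}N(2^{-j-3})+C\ell\,\frac{\delta^2}{\varepsilon^2} \tag{5}$$

*products.*

PROOF. We show that $\|\tilde X\beta_h\|\le w=2^{-j}$ for all $h$ at the start of level $j$. This is true for $j=0$.

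At level $j$, Lemma 1 bounds each excess by $w^2/800$. By (3), $\|X(\hat\beta_h-\beta_h)\|\le w/20$. By (12) in the Appendix, with probability at least $1-\varepsilon/100$, the matrix $S'$ multiplies every distance between the vectors $X\hat\beta_h$ by a factor in $[0.9,1.1]$.

Each $X\beta_h$ is therefore within $0.4w/0.9+w/20<w/2$ of a vector added to $U$. This completes the induction. Moreover, the true fitted vectors of distinct anchors are more than $0.4w/1.1-w/10>w/4$ apart. Hence there are at most $N(w/8)$ anchors.

In the last step, Lemma 1 bounds the excess by $\varepsilon/3+\varepsilon^2/(9\delta^2)\le\varepsilon$. The sketches use at most $C\ell(\delta^{-2}+\delta^2/\varepsilon^2)$ products, and $\delta^{-2}\le\delta^2/\varepsilon^2$. The total failure probability is at most $(2J+1)\varepsilon/100<1/3$. □

**3. Surfaces with $d$ penalties.** After scaling each penalty to $[0,1]$, the form (1) includes the following examples, all with a general design.

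- *The elastic net and the fused lasso*, with $d=2$.
- *The two-dimensional fused lasso*, with separate parameters for sparsity and for horizontal and vertical differences, so that $d=3$.
- *The lasso or grouped lasso* with a separate weight for each of $d$ classes.

PROOF OF THE UPPER BOUNDS IN THEOREM 1. Let $\mathcal H$ consist of the penalties $\sum\lambda_iP_i$, with $\lambda$ on a grid of mesh $\varepsilon/(2d)$. An $(\varepsilon/2)$-solution at the nearest grid point is an $\varepsilon$-solution at $\lambda$. In the stated range, $\ell\le C_d\log p$.

To bound $N$, we use the parametrization of Minty (1962). Let $\beta,\beta'$ be minimizers at $\lambda,\lambda'$, and write $P=(P_1,\dots,P_d)$. Adding the two inequalities (3) gives

$$\|X(\beta-\beta')\|^2\le-\langle\lambda-\lambda',P(\beta)-P(\beta')\rangle\le\tfrac14\big\|(\lambda-P(\beta))-(\lambda'-P(\beta'))\big\|^2.$$

The vector $\lambda-P(\beta)$ lies in $[-1,1]^d$. Dividing this cube into cells of diameter $2\delta$ shows that $N(\delta)\le\lceil\sqrt d/\delta\rceil^d$.

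Thus (5) is at most $C_d(\delta^{-d}+\ell\delta^2/\varepsilon^2)$. Take $\delta$ to be the larger of $\sqrt\varepsilon$ and $(\varepsilon^2/\ell)^{1/(d+2)}$, rounded up to a power of 2. Stopping the algorithm if it exceeds its budget, we obtain

$$Q_d(\varepsilon,p)\le C_d\big[(\ell/\varepsilon^2)^{d/(d+2)}+\ell/\varepsilon\big].$$

For $d\ge3$ and $\log p\le\varepsilon^{-1/2}$, the first term dominates up to a constant. For $d=2$ the second does. □

**4. A selection problem.** The lower bound comes from a task that repeats $K$ times. For each $k$, we must find columns in the $k$th block of a Gaussian matrix that have a large $k$th entry. One product can give a little information about every block, or much about one, but the total is limited.

We use the following conditioning lemma, proved in the Appendix. Arguments of this kind appear in Simchowitz, El Alaoui and Recht (2018).

LEMMA 2. *Let $A$ have independent $N(0,1)$ entries. Suppose that a deterministic adaptive procedure applies $A^T$ to vectors spanning $\mathcal U$, and $A$ to vectors spanning $\mathcal V$. Let $\mathcal P$ be the Frobenius projection onto the span of the matrices $uv^T$ with $u\in\mathcal U$ or $v\in\mathcal V$.*

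(a) *Given the answers, $\mathcal PA$ is known, and $A-\mathcal PA$ is standard Gaussian on the orthogonal complement.*

(b) *For fixed $E$, the likelihood ratio of the answers under $A+E$, relative to $A$, is $\exp(\langle\mathcal PA,E\rangle-\frac12\|\mathcal PE\|^2)$. In particular, this variable has mean one.*

(c) *For unit vectors $u$ and $v$, $\|\mathcal P(uv^T)\|^2\le\|P_{\mathcal U}u\|^2+\|P_{\mathcal V}v\|^2$.*

Let $K$ exceed a large absolute constant, let $K^2\le M\le e^{K/10}$, and put $L=\log M$. Let $A$ be a $K\times KM$ standard Gaussian matrix with columns $a_{kj}$, for $k\le K$ and $j\le M$. For $0<\rho\le1/4$, define

$$z_{kj}=\rho e_k-\gamma a_{kj},\qquad\gamma=\tfrac1{40}\min(K^{-1/2},\rho/\sqrt L). \tag{6}$$

Given weights $\pi_{kj}\ge0$ with $\sum_j\pi_{kj}\le1$, call $G_k=\sum_j\pi_{kj}a_{kj}(k)$ the *gain* of block $k$.

PROPOSITION 2. (a) *With probability at least $0.9$, the following all hold. Every $\|z_{kj}\|$ is at most $1/2$. Every entry of $\gamma A$ is at most $\rho$ in absolute value. Each block $k$ has a convex combination $\bar a_k$ of its columns with*

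$$\bar a_k(k)-\frac{\gamma}{2\rho}\|\bar a_k\|^2\ge\frac{\sqrt L}4. \tag{7}$$

(b) *If the weights are chosen using $Q\le10^{-5}K$ products with $A$ and $A^T$, then the probability that $G_k\ge\sqrt L/40$ for every $k$ is at most $1/2$.*

PROOF. (a) By union bounds, with probability tending to one as $K$ grows, all entries of $A$ are at most $4\sqrt L$ in absolute value and all columns have norm at most $2\sqrt K$. This gives the first two claims.

A standard normal variable exceeds $\sqrt L/2$ with probability at least $M^{-1/4}$, and $M^{3/4}\ge K^{3/2}$. So with probability tending to one, each block $k$ has at least $K$ columns with $a_{kj}(k)\ge\sqrt L/2$. Let $\bar a_k$ be the average of the first $K$ of them.

The other coordinates of $\bar a_k$ are independent of this selection and are $N(0,1/K)$. Their sum of squares exceeds 4 with probability at most $e^{-K/2}$. Hence, with probability tending to one, $\|\bar a_k\|^2\le16L+4\le20L$ for all $k$. Now (7) follows from $\gamma\le\rho/(40\sqrt L)$.

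(b) Condition on the random numbers used by the algorithm. Let $Y_{kj}$ be the entry of $\mathcal PA$ in row $k$ and column $(k,j)$, and put

$$V_k=\|P_{\mathcal U}e_k\|^2+\sum_j\|P_{\mathcal V}e_{kj}\|^2.$$

Then $\sum_kV_k=\dim\mathcal U+\dim\mathcal V\le Q$. By Lemma 2(b) and (c), for every $x>0$,

$$\mathbb E\exp(xY_{kj}-x^2V_k/2)\le1.$$

We also have

$$\max_j(Y_{kj})_+\le\frac1x\log\Big(1+\sum_je^{xY_{kj}-x^2V_k/2}\Big)+\frac{xV_k}2.$$

Apply Jensen's inequality, sum over $k$, and optimize over $x$. This gives

$$\mathbb E\sum_k\max_j(Y_{kj})_+\le\sqrt{2KQ\log(M+1)}.$$

Given the answers, $G_k-\sum_j\pi_{kj}Y_{kj}$ is a centered Gaussian with variance at most 1, by Lemma 2(a). Therefore

$$\mathbb E\sum_k(G_k)_+\le\sqrt{2KQ\log(M+1)}+K.$$

For $Q\le10^{-5}K$ and $L$ large, this is less than $K\sqrt L/80$. Markov's inequality finishes the proof. □

The accuracy at which this task becomes necessary is

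$$\varepsilon\le\frac{\rho\gamma\sqrt L}{200}=\frac1{8000}\min\big(\rho\sqrt{L/K},\ \rho^2\big). \tag{8}$$

As a first use, we show that the trade-off in (5) is unavoidable. Take $y=0$, take the $z_{kj}$ as predictors, and let the $k$th penalty confine $\beta$ to the simplex on block $k$.

The criterion is at least $\rho(X\beta)_k-\rho^2/2=\rho^2/2-\rho\gamma G_k$. By (7), its minimum is at most $\rho^2/2-\rho\gamma\sqrt L/4$. Under (8), every $\varepsilon$-solution thus has $G_k\ge\sqrt L/40$, and order $K$ products are needed.

All $K$ fitted vectors here lie in a ball of radius $\rho$. So a family about which we know only a bound on its covering numbers can require order $\min\{N(\rho),L\rho^2/\varepsilon^2\}$ products, in the parameter range above.

**5. The lasso with $d$ weights.** We next make $d$ tuning parameters choose among the $K$ blocks. To do so, we attach each block to a point on a paraboloid.

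Put $\zeta=1/(10d)$. Choose points $\theta_k=(\tau_k,\omega_k)$ in $[1/2,3/4]\times[0,\zeta]^{d-1}$, with mutual distances at least $\delta=c_dK^{-1/d}\le1$. Define vectors in $\mathbb R^{d+1}$ by

$$c_k=\big(\tfrac12(1-\|\theta_k\|^2),\ \theta_k\big),\qquad y_0=(\tfrac12,\tfrac12,\zeta,\dots,\zeta).$$

Let $z_{kj}$ be any vectors of norm at most $1/2$. The response is $y=(y_0,0)$. For $i<d$, class $i$ contains the single predictor $(e_{i+2},0)$. Class $d$ contains the predictors $(c_k,z_{kj})$, and enough zero columns to make $p$ in all. Since $\|c_k\|=(1+\|\theta_k\|^2)/2<4/5$, all columns have norm at most 1.

Write $Z\beta=\sum_{l,j}\beta_{lj}z_{lj}$. For a fixed block $k$, put

$$t=\sum_j(\beta_{kj})_+,\qquad o=\sum_{l,j}|\beta_{lj}|-t.$$

LEMMA 3. *For each $k$ there is an $s\in[1/5,4/5]$ with the following property. For each $\kappa\in[0,\delta^2/40]$ there are $\lambda\in[0,1]^d$ and a constant $\phi$ such that:*

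(a) *for all $\beta$,*

$$F_\lambda(\beta)-\phi\ge\tfrac12\|Z\beta\|^2-\kappa t+\frac{\delta^2}{40}\,o+\tfrac12\big(\tfrac12|t-s|-o\big)_+^2;$$

(b) *for each convex combination $\bar z$ of the $z_{kj}$ in block $k$, some $\beta\in B$ has $F_\lambda(\beta)-\phi=\frac12s^2\|\bar z\|^2-\kappa s$.*

*None of $s$, $\lambda$ and $\phi$ depends on the vectors $z_{lj}$.*

The proof is in the Appendix.

PROOF OF THE LOWER BOUNDS IN THEOREM 1. Use the vectors (6), with $\rho=\delta/10$, and assume (8). A product with $X$ or $X^T$ can be computed from one with $A$ or $A^T$.

Work on the event of Proposition 2(a). Fix $k$ and apply Lemma 3 with $\kappa=s\rho^2$. Given $\beta\in B$, let $G_k$ be the gain of the weights $(\beta_{kj})_+$. Every coordinate of every $z_{lj}$ is at most $2\rho$ in absolute value, so

$$\tfrac12\|Z\beta\|^2\ge s\rho(Z\beta)_k-\tfrac12s^2\rho^2\ge s\rho(\rho t-\gamma G_k-2\rho o)-\tfrac12s^2\rho^2.$$

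Since $2\rho^2\le\delta^2/40$, part (a) of the lemma gives

$$F_\lambda(\beta)-\phi\ge-\tfrac12s^2\rho^2-s\rho\gamma G_k.$$

Part (b), with $\bar z=\rho e_k-\gamma\bar a_k$, and (7) give

$$\min_BF_\lambda-\phi\le-\tfrac12s^2\rho^2-s^2\rho\gamma\sqrt L/4.$$

Hence an $\varepsilon$-solution at this $\lambda$ has

$$G_k\ge\frac{s\sqrt L}4-\frac{\varepsilon}{s\rho\gamma}\ge\frac{\sqrt L}{40}.$$

An algorithm for the surface therefore achieves all $K$ gains with probability at least $0.6$. By Proposition 2(b), it uses more than $10^{-5}K$ products.

It remains to choose the sizes. Take $M=\lfloor\sqrt p\rfloor$ and

$$K=\big\lfloor c_d\min\{(L/\varepsilon^2)^{d/(d+2)},\ \varepsilon^{-d/2}\}\big\rfloor,$$

with a small enough constant. Then (8) holds, because $\rho$ is of order $K^{-1/d}$.

In the stated range, $K$ is at least of order $1/\varepsilon$ and at most $c_d\varepsilon^{-5/2}$. So $K^2\le M\le e^{K/10}$ and $KM+d\le p$. For $d\ge3$ the minimum is attained by its first term, and for $d=2$ by its second. □

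**6. Deterministic and gradient methods.** Theorem 2 rests on a simpler task. Let $Y$ be a matrix with $K$ columns, each of norm at most 1. Call a column *short* if its norm is at most $1/10$, and *long* if it is at least $1/2$. To *sort* $Y$ is to label all its short and long columns correctly.

PROPOSITION 3. *Let $K=\lfloor c_d\varepsilon^{-d/2}\rfloor$ and $p\ge\varepsilon^{-d}$. An algorithm for $\varepsilon$-surfaces of the lasso with $d$ weights can be used to sort $Y$. Each product costs one product with $Y$ or $Y^T$, and each gradient costs one product with $Y^TY$.*

PROOF. Let $\xi$ be a small absolute constant, and put $\rho=\xi\delta$. Choose $c_d$ so that $\varepsilon\le\xi\rho^2$. Give block $k$ the two vectors

$$z_{k1}=\rho(Ye_k,0),\qquad z_{k2}=\rho(0,1/4).$$

The claims about cost are immediate. Put $a=\|Ye_k\|$. The shortest convex combination of the two vectors has length $\rho\mu$, where $\mu=a/\sqrt{1+16a^2}\le1/4$.

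Let $\beta$ be an $\varepsilon$-solution at the point given by Lemma 3 with $\kappa=0$. That lemma shows that

$$\tfrac12\|Z\beta\|^2+\frac{\delta^2}{40}o+\tfrac12\big(\tfrac12|t-s|-o\big)_+^2\le\tfrac12s^2\rho^2\mu^2+\xi\rho^2.$$

Hence $o\le C\xi^2$ and $|t-s|\le C\xi$. Writing $t_j=(\beta_{kj})_+$, we also obtain

$$(a^2t_1^2+t_2^2/16)^{1/2}\le s\mu+C\sqrt\xi.$$

If the column is short, then $t_2\le0.4s+C\sqrt\xi$. If it is long, then $t_1\le s/\sqrt5+C\sqrt\xi$, so $t_2\ge0.55s-C\sqrt\xi$. For small $\xi$, comparing $t_2$ with $s/2$ gives the correct label. □

6.1. *Proof of Theorem 2(a).* Run a deterministic sorting algorithm on the $K\times K$ zero matrix, and suppose it uses at most $K/2$ products. There is a unit vector $u$ orthogonal to $\mathcal U$. There is also an index $k$ with $\|P_{\mathcal V}e_k\|^2\le1/2$.

The matrix $Y=u(e_k-P_{\mathcal V}e_k)^T$ gives the same answers as the zero matrix. Its columns have norm at most 1, and column $k$ is long. So the algorithm errs on one of the two matrices. □

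6.2. *Proof of Theorem 2(b).* With access to $Y^T$, sorting takes only $O(\log K)$ random products. We show that with $Y^TY$ alone it takes $cK^{1/7}$.

The plan is to hide one long column in a direction that gradients cannot isolate. Write $\mathcal W_q(\nu)$ for the law of $D^TD$, where $D$ is a $\nu\times q$ standard Gaussian matrix. The next lemma builds on the conditioning argument of Braverman et al. (2020), and is proved in the Appendix.

LEMMA 4. *Let $q$ be large and $W\sim\mathcal W_q(q-1)$. Suppose that an adaptive procedure applies $W$ to at most $q/8$ vectors. Except with probability $C\sqrt\xi$, every $x$ in their span satisfies $x^TWx\ge(\xi/q)\|x\|^2$.*

Take $q=\lfloor c'K^{1/7}\rfloor$, with $c'$ small, and suppose that an algorithm sorts with at most $q/8$ products. Let $W\sim\mathcal W_q(q-1)$, and let $u$ be a unit vector in its kernel. Let $A$ be an independent $q\times K$ standard Gaussian matrix. For $\sigma\in(0,1]$, to be chosen below, define

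$$H=\frac{W+\sigma I}{2000q^2},\qquad T=0.7\sqrt{2000q^2/\sigma},\qquad E_k=Tue_k^T.$$

The null instance is $Y=H^{1/2}A$, and the $k$th alternative is $Y=H^{1/2}(A+E_k)$.

With probability tending to one, $\|W\|\le9q$ and all columns of $A$ have squared norm at most $2q$. On this event every null column is short. Also $\|H^{1/2}Tu\|=0.7$, so under the $k$th alternative, column $k$ has norm between $0.6$ and $0.8$.

Under the null, a query $v$ is answered by computing in turn $x=Av$, then $Hx$, then $A^THx$. We view this process in two ways.

First condition on $A$ and on the algorithm's random numbers. The process then applies $W$ to at most $q/8$ vectors $x$. Fix $\xi$ so that Lemma 4 fails with probability at most $0.02$. Off this event, every nonzero $x$ in their span satisfies

$$\frac{|u^THx|}{\|Hx\|}=\frac{\sigma|u^Tx|}{\|(W+\sigma I)x\|}\le\frac{\sigma q}{\xi}. \tag{9}$$

Now condition instead on $W$ and the random numbers. The process is then of the kind covered by Lemma 2. The space $\mathcal U$ is spanned by the vectors $Hx$, and $\mathcal V$ by the queries $v$. When (9) holds,

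$$T^2\|P_{\mathcal U}u\|^2\le1000\,\sigma q^4/\xi^2.$$

Choose $\sigma=c''q^{-4}$ to make this at most $1/40$. Then $T^2\le Cq^6$.

Since $\dim\mathcal V\le q$, some index $k$ has $\mathbb E\,T^2\|P_{\mathcal V}e_k\|^2\le Cq^7/K$ under the null. For small $c'$, it follows that $T^2\|P_{\mathcal V}e_k\|^2\le1/40$, except with probability $0.02$.

Let $\mathcal E$ be the event that column $k$ is labeled short and $\|\mathcal PE_k\|^2\le1/20$. By Lemma 2(c), its null probability satisfies

$$\mathbb P_0(\mathcal E)\ge2/3-0.04-o(1)\ge0.62. \tag{10}$$

Let $\Lambda_\pm$ be the likelihood ratios for the shifts $\pm E_k$. By Lemma 2(b), $\Lambda_+^{-1}=\Lambda_-\exp(\|\mathcal PE_k\|^2)$. The Cauchy–Schwarz inequality gives

$$\mathbb P_0(\mathcal E)^2\le\mathbb E_0(\Lambda_+1_{\mathcal E})\;\mathbb E_0(\Lambda_+^{-1}1_{\mathcal E})\le e^{1/20}\,\mathbb P_k(\mathcal E). \tag{11}$$

By (10) and (11), the algorithm labels column $k$ short with probability more than $0.36$ under the $k$th alternative. A correct algorithm does so with probability at most $1/3+o(1)$. This contradiction shows that more than $q/8\ge c_d\varepsilon^{-d/14}$ gradients are needed. □

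**7. Discussion.** The number of distinct solutions on a regularization surface multiplies with each new parameter, but the number of passes over the data does not. With $Q$ products and $d\ge3$, the attainable accuracy is of order $Q^{-1/d-1/2}\sqrt{\log p}$. The power of $Q$ is the one found by Bakhvalov (1959) for Monte Carlo integration of Lipschitz functions, and it arises in the same way: a coarse approximation serves as a control variate.

Our results count products, so they are most relevant when $X$ is available only as an operator. They make no claim about total running time, since the regressions (4) must still be solved. The lower bounds concern the lasso with $d$ weights, and particular penalties may be cheaper. Our bounds do not meet for $d=1$, a factor $\log p$ remains for $d=2$, and we do not expect the exponent in Theorem 2(b) to be sharp.

## APPENDIX

We use two standard facts [Vershynin (2018)]. First, for $S$ as in Section 2, fixed vectors $a,b$ and $\eta\le1$,

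$$\mathbb P\big(|\langle Sa,Sb\rangle-\langle a,b\rangle|>\eta\|a\|\|b\|\big)\le2e^{-cm\eta^2}. \tag{12}$$

Second, if $m\ge Ck$, then on any fixed $k$-dimensional subspace we have $\frac12\|a\|^2\le\|Sa\|^2\le2\|a\|^2$, except with probability $2e^{-cm}$.

**A.1. Proof of Lemma 1.** Put $G=X^TX$ and $E=\tilde X^T(S^TS-I)\tilde X$. Then $\hat f(\beta)=f(\beta)+\frac12\beta^TE\beta$. We claim that, with the stated probability,

$$\|E\beta_h\|_\infty\le\eta w\ \text{ for all }h,\qquad\Delta^T(\tfrac12G+E)\Delta\ge-\eta^2\|\Delta\|_1^2\ \text{ for all }\Delta. \tag{13}$$

The first claim follows from (12) and a union bound over $pK$ pairs.

For the second we use Maurey's sampling argument, as in Oliveira (2016). Put $k=\lceil2/\eta^2\rceil+1$ and $R=\tilde X^T(S^TS-\frac12I)\tilde X$. Apply the subspace fact to the at most $p^k$ subspaces spanned by $k$ columns of $\tilde X$. It shows that $v^TRv\ge0$ for every $k$-sparse $v$, and that $R_{jj}\le3/2$.

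Let $v$ be the average of $k$ independent vectors, each equal to $\|\Delta\|_1\,\mathrm{sign}(\Delta_j)e_j$ with probability $|\Delta_j|/\|\Delta\|_1$. Then

$$0\le\mathbb E\,v^TRv\le(1-1/k)\,\Delta^TR\Delta+\frac{3\|\Delta\|_1^2}{2k}.$$

So $\Delta^TR\Delta\ge-\eta^2\|\Delta\|_1^2$. Since $\frac12G+E=\frac12X^T\Pi X+R$, this proves (13).

Now let $\Delta=\hat\beta_h-\beta_h$. The analogue of (3) for $\hat f$ is

$$(\hat f+h)(\hat\beta_h)-(\hat f+h)(\beta_h)\le-\tfrac12\Delta^T(G+E)\Delta.$$

Substituting for $\hat f$ gives

$$(f+h)(\hat\beta_h)-(f+h)(\beta_h)\le-\langle E\beta_h,\Delta\rangle-\Delta^T(\tfrac12G+E)\Delta.$$

Apply (13), with $\|\Delta\|_1\le2$. □

**A.2. Proof of Lemma 2.** Let $\mathcal L_i$ be the range of $\mathcal P$ after $i$ products. Given the past, the $i$th answer is equivalent to the coordinates of $A$ in an orthonormal basis of $\mathcal L_i\cap\mathcal L_{i-1}^\perp$. This basis can be chosen as a function of the past.

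By induction, these coordinates are conditionally independent $N(0,1)$, and the component of $A$ in $\mathcal L_i^\perp$ remains standard Gaussian. This proves (a). Adding $E$ shifts each new coordinate by the corresponding coordinate of $E$, and multiplying the conditional likelihood ratios gives (b). Part (c) follows from

$$uv^T-\mathcal P(uv^T)=(u-P_{\mathcal U}u)(v-P_{\mathcal V}v)^T.\qquad□$$

**A.3. Proof of Lemma 3.** Write $\theta=(\tau,\omega)=\theta_k$, and set

$$s=\frac{1-\tau}{\tau(1+\|\theta\|^2)},\qquad\alpha=\frac1{2\tau}-s=\frac{\|\theta\|^2+2\tau-1}{2\tau(1+\|\theta\|^2)},\qquad b_i=\zeta-\frac{\omega_i}{2\tau}.$$

Since $\|\omega\|^2\le0.01$, we have $s\in[1/5,4/5]$, $\alpha\in[1/10,4/5]$ and $b_i\in[0,\zeta]$. Direct substitution shows that

$$y_0=sc_k+\alpha(1,\theta)+(0,0,b).$$

Put $r=(\alpha(1,\theta),0)$ and $\lambda^0=\alpha(1+\|\theta\|^2)/2$, which lies in $[1/16,1]$. For every predictor $x$ in block $l$,

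$$\langle r,x\rangle=\lambda^0-\tfrac12\alpha\|\theta-\theta_l\|^2>0.$$

Take $\lambda_i=\alpha\omega_i$ for $i<d$, and $\lambda_d=\lambda^0-\kappa$. Let $\phi=\langle r,y\rangle-\frac12\|r\|^2$. If $g(j)$ is the class of predictor $x_j$, then

$$F_\lambda(\beta)-\phi=\tfrac12\|y-X\beta-r\|^2+\sum_j\big(\lambda_{g(j)}|\beta_j|-\langle r,x_j\rangle\beta_j\big). \tag{14}$$

The terms of the sum are bounded as follows.

- The first $d-1$ classes and the zero columns contribute nonnegative amounts.
- A positive coefficient in block $k$ contributes $-\kappa\beta_j$.
- A positive coefficient in another block contributes at least $(\delta^2/20-\kappa)\beta_j$.
- A negative coefficient in any block contributes at least $(1/16-\kappa)|\beta_j|$.

The last two amounts are at least $\delta^2|\beta_j|/40$.

The lower part of the vector $y-X\beta-r$ is $-Z\beta$. Its second coordinate is $s\tau-\sum_{l,j}\beta_{lj}\tau_l$, which has absolute value at least $\frac12|t-s|-o$. This proves (a).

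For (b), give the first $d-1$ classes the coefficients $b_i$, and spread mass $s$ over block $k$ with the weights of $\bar z$. Then $\|\beta\|_1\le0.9$, and (14) equals $\frac12s^2\|\bar z\|^2-\kappa s$. □

**A.4. Proof of Lemma 4.** We may assume that the procedure is deterministic and that its queries are orthonormal. Consider first $W=D^TD\sim\mathcal W_q(\nu)$ for general $\nu$.

By rotation invariance, take the first query to be $e_1$, and write $D=[g,D']$. Put $\chi=\|g\|^2$ and $v=D'^Tg/\|g\|$. Then

$$W=\begin{pmatrix}\sqrt\chi\\v\end{pmatrix}\begin{pmatrix}\sqrt\chi\\v\end{pmatrix}^T+\begin{pmatrix}0&0\\0&W'\end{pmatrix}.$$

Here $\chi\sim\chi^2_\nu$, $v\sim N(0,I)$ and $W'\sim\mathcal W_{q-1}(\nu-1)$ are independent. The answer determines $(\chi,v)$, and later queries amount to queries of $W'$.

By induction, the answers are a fixed function of independent Gaussian vectors and variables $\chi^2_\nu,\chi^2_{\nu-1},\dots$. Neither the function nor the law of the Gaussian vectors depends on $\nu$.

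Now compare $\nu=q-1$ with $\nu=q+3$. If $p_a$ is the $\chi^2_a$ density and $\alpha=a/2$, then

$$\int\frac{p_a^2}{p_{a+4}}=\frac{\alpha(\alpha+1)}{(\alpha-1)(\alpha-2)}.$$

This is $1+O(1/q)$ at each of the at most $q/8$ steps. By the Cauchy–Schwarz inequality, every event $\mathcal E$ determined by the answers satisfies $\mathbb P_{q-1}(\mathcal E)\le C\,\mathbb P_{q+3}(\mathcal E)^{1/2}$.

Let $\mathcal E$ be the event that the conclusion of the lemma fails. It is determined by the answers. Under $\nu=q+3$ it implies $\operatorname{tr}W^{-1}>q/\xi$. The inverse Wishart mean formula gives $\mathbb E\operatorname{tr}W^{-1}=q/(\nu-q-1)=q/2$. Hence $\mathbb P_{q+3}(\mathcal E)\le\xi/2$. □
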